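\documentclass{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calh}{\mathcal H}
\newcommand{\pol}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Polynomial kernel interpolation of large degree:\\ shortest paths and divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial kernel $(a+\langle x,y\rangle)^p$, $a>0$, can interpolate on any finite set of nodes once its degree $p$ is large enough. We ask what the interpolant looks like for these large degrees.

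We first show that for fixed nodes and $p\to\infty$ the answer is given by a shortest path problem. To leading order, the interpolant at $x$ depends only on the first datum met by a shortest path from the origin to $x$, and each further node on this path reverses its sign. We then take $N$ random nodes in a convex body of $\R^d$, and we find the exact exponential rate of the error for every bounded target function, provided that $p/N^{1/d}\to\infty$. This condition cannot be weakened. Under it no nonzero function is recovered, not even a constant from exact data. Finally, we prove that for $d\geq2$ and $p\geq N^6$ the associated classifier is asymptotically correct with probability exactly one half, whatever the labels are.
\end{abstract}

\section{Introduction}\label{sec:intro}
The polynomial kernels $k_{a,p}(x,y):=(a+\langle x,y\rangle)^p$ are a standard tool in machine learning, and their use for scattered data interpolation has been studied by Elefante, Erb, Marchetti, Perracchione, Poggiali and Santin \cite{Elefante}. Given distinct nodes $X:=\{x_i\}_{i=1}^N\subset\Omega\subset\R^d$ and a function $f:\Omega\to\R$, one looks for
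\begin{equation}\label{eq:interpolant}
I_Xf\in V(X):=\Span\{k_{a,p}(\cdot,y):y\in X\},\qquad I_Xf(x_i)=f(x_i),\quad 1\leq i\leq N.
\end{equation}
This problem can be uniquely solvable only if $N\leq\binom{p+d}{d}$, so that $p$ has to be at least of order $N^{1/d}$. On the other hand, for $a>0$ it is uniquely solvable on every $X$ when $p\geq d(N-1)$ \cite[Theorem 8]{Elefante}. Raising the degree thus removes all geometric conditions on the nodes, and the concluding section of \cite{Elefante} points to large degrees as a way of fitting data in the overparameterized regime.

This leads to a question which, to the best of our knowledge, has not been considered. The interpolant exists for all large $p$, but which function does it become? For a Gaussian kernel of vanishing width the corresponding answer is the nearest neighbor rule. We will see that the polynomial kernels behave in a very different way.

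After fixing the notation in Section \ref{sec:background}, we let $p\to\infty$ with fixed nodes in Section \ref{sec:limit}. Theorem \ref{thm:paths} expresses $I_Xf(x)$ through the shortest paths from the origin to $x$, for an explicit cost. If the nodes are random and $0\in\Omega$, the expected number of data which enter this formula, for all $x$ together, is bounded independently of $N$. In Section \ref{sec:divergence} the degree and the number of random nodes grow together. We prove in Theorem \ref{thm:rate} that, if $p/N^{1/d}\to\infty$, then for every nonzero bounded measurable $f$
\begin{equation}\label{eq:rate}
|f(x)-I_Xf(x)|^{1/p}\longrightarrow\left(\frac{a+\|x\|^2}{a+r_f^2}\right)^{1/2}
\end{equation}
in probability, where $r_f$ is the distance from the origin to the essential support of $f$. For $d\geq2$ this covers all the degrees $p\geq d(N-1)$, and Proposition \ref{prop:sharp} shows that the condition on $p$ is sharp. In Section \ref{sec:sign} we turn to the sign of the interpolant, and we prove in Theorem \ref{thm:coin} that it becomes a fair coin for $d\geq 2$ and $p\geq N^6$. In particular, the interpolant of the constant $1$ is then negative on half of the domain, on average. Section \ref{sec:conclusions} lists what remains open.

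The closest earlier results concern the inconsistency of kernel interpolation in fixed dimension \cite{Beaglehole,Li,Medvedev,Rakhlin}. They treat other kernels, and they bound the error from below for noisy data. Here the data are exact, the target may lie in the native space, and the rate is identified. For exact data, the Runge phenomenon of Gaussian interpolation is analyzed in \cite{Platte}, where it is caused by singularities of the target. Minimum norm interpolation by univariate polynomials of large degree is studied for other norms in \cite{Wein}, and the limiting classifiers of infinitely deep neural tangent kernels are determined in \cite{Radhakrishnan}. Our shortest paths are a variant of the Euclidean first-passage percolation of Howard and Newman \cite{Howard}, and signed sums over paths are familiar from the physics of disordered media \cite{Nguyen}, but we need no result from these theories.

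\section{Background on the polynomial kernels and their normalization}\label{sec:background}

\subsection{The native space}
We fix $a>0$. The native space $\calh_{a,p}$ of $k_{a,p}$ is the space $\pol_p^d$ of polynomials of total degree at most $p$, with norm
\begin{equation}\label{eq:norm}
\Big\|\sum_{|\zeta|\leq p}g_\zeta x^\zeta\Big\|_{\calh_{a,p}}^2=\sum_{|\zeta|\leq p}\frac{g_\zeta^2}{d_\zeta^a},\qquad d_\zeta^a:=\frac{p!\,a^{p-|\zeta|}}{(p-|\zeta|)!\,\zeta!},
\end{equation}
see \cite[Theorem 11]{Elefante}. We use two classical facts on reproducing kernels \cite{Aronszajn}. The function $I_Xf$ has the least norm among all interpolants in $\calh_{a,p}$, and the product rule for kernels gives
\begin{equation}\label{eq:product}
\|gh\|_{\calh_{a,p+q}}\leq\|g\|_{\calh_{a,p}}\|h\|_{\calh_{a,q}}.
\end{equation}

\subsection{The normalized kernel}
For $z\in\C^d$ let $\phi(z):=\frac12\log(a+\|z\|^2)$, and for any function $g$ write $\hat g:=e^{-p\phi}g$. By \eqref{eq:norm} and the Cauchy--Schwarz inequality,
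\begin{equation}\label{eq:pointwise}
|\hat g(z)|\leq\|g\|_{\calh_{a,p}},\qquad g\in\pol_p^d,\ z\in\C^d.
\end{equation}
To $y\in\R^d$ we associate the unit vector $\tilde y:=e^{-\phi(y)}(\sqrt a,y)\in\R^{d+1}$, and we set
\begin{equation*}
\kappa(y,z):=\langle\tilde y,\tilde z\rangle=\frac{a+\langle y,z\rangle}{e^{\phi(y)+\phi(z)}},\qquad D(y,z):=-\log|\kappa(y,z)|\in[0,\infty].
\end{equation*}
We call $D(y,z)$ the cost of a step from $y$ to $z$. Since $(a+\|y\|^2)(a+\|z\|^2)-(a+\langle y,z\rangle)^2\geq a\|y-z\|^2$, for bounded $\Omega$ there is $c_0\in(0,1]$ with
\begin{equation}\label{eq:quadratic}
D(y,z)\geq\tfrac12\left(1-\kappa(y,z)^2\right)\geq c_0\|y-z\|^2,\qquad y,z\in\Omega.
\end{equation}
The normalized kernel matrix of a finite set $W$ is $G_W:=(\kappa(y,z)^p)_{y,z\in W}$. Each $g\in V(W)$ has a coefficient vector $b$ such that
\begin{equation}\label{eq:coefficients}
\hat g=\sum_{y\in W}b_y\,\kappa(\cdot,y)^p\ \text{ on }\R^d,\qquad \hat g_{|W}=G_Wb,\qquad \|g\|_{\calh_{a,p}}^2=b^TG_Wb.
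\end{equation}

\subsection{Random nodes}
In all probabilistic statements $\Omega$ is a compact convex set with nonempty interior, and $\mu$ is a probability measure on $\Omega$ whose density lies between two positive constants. The nodes $x_1,x_2,\dots$ and the test point $x$ are independent with law $\mu$, and $X:=\{x_i\}_{i=1}^N$. If $N\leq\dim\pol_p^d$ the Vandermonde matrix of $X$ has full rank almost surely, and so $I_X$ is well defined \cite[Proposition 6]{Elefante}.

The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $d,a,\Omega,\mu$. We write $B(w,r)$ for a closed ball. By convexity, $cr^d\leq\mu(B(w,r))\leq Cr^d$ for $w\in\Omega$ and $r\leq1$. An event holds with high probability if its probability tends to one as $N\to\infty$.

\section{The limit of infinite degree}\label{sec:limit}
The cost $D$ is locally quadratic, so that several short steps are cheaper than a long one. This is the reason why the following notion appears.

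\begin{definition}[Paths]\label{def:paths}
A path to $x$ is a sequence $\pi=(0,\pi_1,\dots,\pi_m,x)$ with $m\geq1$, $\pi_i\in X$ and $\pi_i\neq\pi_{i+1}$ for $1\le i<m$. It is simple if no node is repeated. We set
\begin{equation*}
\kappa(\pi):=\kappa(0,\pi_1)\kappa(\pi_1,\pi_2)\cdots\kappa(\pi_m,x),\qquad D(\pi):=-\log|\kappa(\pi)|,\qquad s_p(\pi):=(-1)^{m-1}(\sign\kappa(\pi))^p.
\end{equation*}
A shortest path is one of least cost $D(\pi)$. We denote this least cost by $T$, and the least cost of the remaining paths by $T+\Delta$.
\end{definition}

Let $N\geq2$ and $\sigma:=\min_{i\neq j}D(x_i,x_j)>0$. A path with $m$ nodes costs at least $(m-1)\sigma$. Hence both minima exist, and $\Delta>0$ if $T<\infty$. Erasing a loop shows that a path which is not simple costs at least $T+2\sigma$. If $T=\infty$, all elements of $V(X)$ vanish at $x$.

\begin{theorem}\label{thm:paths}
Let $X\subset\R^d$ consist of $N\geq2$ distinct nodes, let $T<\infty$, and let $p\geq p_0:=\sigma^{-1}\log(2N)$. Then $I_X$ is well defined and
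\begin{equation*}
I_Xf(x)=\left(1+\frac{\|x\|^2}{a}\right)^{p/2}e^{-pT}\Big(\sum_{\gamma}s_p(\gamma)f(\gamma_1)+\rho\Big),\qquad|\rho|\leq2Ne^{p_0T-(p-p_0)\Delta}\max_X|f|,
\end{equation*}
where $\gamma$ runs over the shortest paths to $x$.
\end{theorem}
\begin{proof}
The absolute row sums of $G_X-I$ are at most $Ne^{-p\sigma}\leq1/2$, and so $G_X^{-1}=\sum_{j\geq0}(I-G_X)^j$. We insert $b=G_X^{-1}\hat f_{|X}$ in \eqref{eq:coefficients} and use $\kappa(0,y)=\sqrt a\,e^{-\phi(y)}$. This gives
\begin{equation}\label{eq:series}
I_Xf(x)=\kappa(0,x)^{-p}\sum_\pi s_p(\pi)f(\pi_1)e^{-pD(\pi)},
\end{equation}
where the sum is over all paths. Moreover $\sum_\pi e^{-p_0D(\pi)}\leq\sum_{m\geq1}N^m(2N)^{1-m}=2N$. The bound on $\rho$ follows, since $D(\pi)\geq T+\Delta$ implies $e^{-p(D(\pi)-T)}\leq e^{p_0T-(p-p_0)\Delta}e^{-p_0D(\pi)}$.
\end{proof}

For generic nodes the sum in the theorem has a single term.

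\begin{lemma}\label{lem:gap}
For random $X$ and $x$ the shortest path is almost surely unique. If $d\geq2$ and $0<\eta\leq1$, the probability that two different simple paths have cost at most $T+\eta$ is at most $CN^3\eta$.
\end{lemma}
\begin{proof}
Almost surely all costs are finite. Given two such paths, let $v\in X\cup\{x\}$ be the first point of their longest common final part, and let $z\neq z'$ be its two predecessors. Let $A(z)$ be the least cost of going from $0$ to $z$ through nodes other than $v$, with $A(0):=0$. Replacing the initial parts of the paths by optimal ones keeps their costs in $[T,T+\eta]$. Hence
\begin{equation*}
|A(z)+D(z,v)-A(z')-D(z',v)|\leq\eta.
\end{equation*}
We may assume that $\tau:=e^{A(z)-A(z')}\leq1$. Then $|\langle\tilde z\pm\tau\tilde z',\tilde v\rangle|\leq2\eta$ for one of the two signs. The vectors $\tilde z\pm\tau\tilde z'$ do not depend on $v$, and their norm is at least $(1-\kappa(z,z')^2)^{1/2}\geq c\|z-z'\|$. Thus an affine function of $v$, whose coefficient vector has norm at least $c\|z-z'\|$, takes a value $O(\eta)$. Given the other points, this has probability at most $C\eta/\|z-z'\|$.

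Taking $\eta=0$ proves uniqueness. For $d\geq2$ we have $\E\|z-z'\|^{-1}\leq C$, and we sum over the $O(N^3)$ choices of $v,z,z'$.
\end{proof}

So, generically, the only datum in the leading term is $f(\gamma_1)$. Very few nodes can play this role.

\begin{proposition}\label{prop:roots}
If $y\in X$ is the first node of a shortest path to some point, then the open ball $B_y$ with diameter $[0,y]$ contains no node. For random nodes and $0\in\Omega$, the expected number of nodes $y$ with $B_y\cap X=\emptyset$ is bounded in $N$. It tends to $2^d$ if $0$ is an interior point at which the density of $\mu$ is continuous.
\end{proposition}
\begin{proof}
A node $z\in B_y$ satisfies $\langle z,y\rangle>\|z\|^2$, and so
\begin{equation*}
\frac{\kappa(0,z)\kappa(z,y)}{\kappa(0,y)}=\frac{a+\langle z,y\rangle}{a+\|z\|^2}>1.
\end{equation*}
Passing through $z$ would therefore lower the cost. The expected number is $N\int(1-\mu(B_y))^{N-1}d\mu(y)$, where $\mu(B_y)\geq c\|y\|^d$. Both claims follow by rescaling $y$ by $N^{1/d}$ and using dominated convergence, because $B_y$ has $2^{-d}$ times the volume of $B(0,\|y\|)$. This is the usual computation of the mean degree of the Gabriel graph \cite{Devroye}.
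\end{proof}

\begin{remark}\label{rem:comparison}
The exponential growth in Theorem \ref{thm:paths} shows that the comparison with polynomial interpolation in \cite[Theorem 14]{Elefante} cannot hold as stated. For $\Omega=[-1,1]$, $X=\{1/2\}$ and $f=1$ we have $I_Xf(1)=\big(\frac{a+1/2}{a+1/4}\big)^p$. If $3$ divides $p$, however, $X$ is contained in the set of the $p+1$ Chebyshev--Lobatto points, whose Lebesgue constant is $O(\log p)$.
\end{remark}

\section{Divergence for random nodes}\label{sec:divergence}
We now let $p=p(N)$ grow only slightly faster than $N^{1/d}$. The matrix $G_X$ is then far from the identity, and the series \eqref{eq:series} is not available. We prove instead that $G_X^{-1}$ is of size $e^{o(p)}$, and that the normalized error loses at most a factor of about $e^{-Cp\delta^2}$ over a distance $\delta$. Crossing $\Omega$ in $O(1/\delta)$ steps then costs almost nothing on the exponential scale.

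\subsection{Conditioning of the normalized kernel matrix}
Fix a cube $Q\supset\Omega$ of side $S$. A set is $r$-separated if its points have mutual distances at least $r$.

\begin{lemma}\label{lem:needle}
Let $Y\subset Q$ be $r$-separated, $0<r\leq S$, and let $z\in Q$ have distance at least $q\in(0,1]$ from $Y$. Then there is a polynomial $g$ of degree at most $C/r$ with $g(z)=1$, $g_{|Y}=0$ and $\|g\|_{L_\infty(Q)}\leq C/q$.
\end{lemma}
\begin{proof}
At most one point of $Y$ has distance less than $r/2$ from $z$. We take care of it with an affine factor which equals $1$ at $z$ and is bounded by $C/q$. We may thus assume that $Y':=Y\cup\{z\}$ is $r/2$-separated.

Let $L$ be the diameter of $Q$, let $T_n$ be a Chebyshev polynomial of odd degree, and set
\begin{equation*}
\psi(y):=\left(\frac{T_n(\|y\|/L)}{n\|y\|/L}\right)^{2d}.
\end{equation*}
This is a polynomial of degree less than $2dn$, with $\psi(0)=1$ and $0\leq\psi(y)\leq\min\{1,(L/(n\|y\|))^{2d}\}$ for $\|y\|\leq L$. The off-diagonal column sums of $(\psi(y-y'))_{y,y'\in Y'}$ are at most $C(nr)^{-2d}$, which is at most $1/2$ for some $n\leq C/r$. Hence the required values are interpolated by $\sum_{y\in Y'}\beta_y\psi(\cdot-y)$ with $\sum|\beta_y|\leq2$.
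\end{proof}

Random nodes are not $cN^{-1/d}$-separated. To avoid a logarithmic loss we split them over all dyadic scales, by a recursion of the type studied in \cite{Derrida}.

\begin{proposition}\label{prop:conditioning}
There is $C_0$ such that, with high probability, the eigenvalues of $G_X$ are at least $\exp(-C_0N^{1/d})$ for all $p\geq C_0N^{1/d}$.
\end{proposition}
\begin{proof}
We can couple $X$ with a Poisson process of constant intensity $CN$ on $Q$ which contains it with high probability. Let $2^{J-1}<N^{1/d}\leq2^J$. For $j=J,J-1,\dots,0$, we remove $k$ of the remaining points from each dyadic subcube of side $2^{-j}S$, or all of them if there are fewer. Let $Z_j$ be the number of points in one such cube just before this removal.

The variable $Z_J$ is Poisson with bounded mean, so $\E e^{Z_J}\leq A$ for a constant $A\geq2^{2^d}$. Take $k:=\lceil\log A\rceil$. Since $Z_{j-1}$ is a sum of $2^d$ independent copies of $(Z_j-k)_+$, induction gives
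\begin{equation*}
\E e^{Z_{j-1}}\leq\left(1+e^{-k}\,\E e^{Z_j}\right)^{2^d}\leq A.
\end{equation*}
Thus, with high probability, at most $\log N$ points are left at the end, and we regard each of them as an $S$-separated set. Sorting the cubes by the parity of their coordinates, the points removed at stage $j$ split into $2^dk$ sets which are $2^{-j}S$-separated. So $X$ is a union of $O(\log N)$ sets $Y_l$, where $Y_l$ is $r_l$-separated and $\sum_l1/r_l\leq CN^{1/d}$. By a union bound, $X$ is also $N^{-3}$-separated with high probability.

Fix $z\in X$ and multiply the polynomials which Lemma \ref{lem:needle} gives for the sets $Y_l\setminus\{z\}$. The product $g$ has degree $n\leq CN^{1/d}$, equals $1$ at $z$, vanishes at the other nodes, and is bounded by $\exp(C\log^2N)$ on $Q$. Its coefficients are at most $C^n\|g\|_{L_\infty(Q)}$, and so \eqref{eq:norm} gives $\|g\|_{\calh_{a,n}}\leq\exp(CN^{1/d})$. For $p\geq n$ set
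\begin{equation*}
F:=e^{n\phi(z)}g\cdot e^{-(p-n)\phi(z)}k_{a,p-n}(\cdot,z).
\end{equation*}
Then $\hat F(z)=1$, $\hat F$ vanishes at the other nodes, and $\|F\|_{\calh_{a,p}}\leq\exp(CN^{1/d})$ by \eqref{eq:product}. Since $z$ is arbitrary, $G_X$ is invertible, and the minimum norm property gives $(G_X^{-1})_{zz}\leq\|F\|^2_{\calh_{a,p}}$. We conclude by taking the trace.
\end{proof}

\subsection{Propagation of the error}
In this subsection we assume that $p/N^{1/d}\to\infty$. We call $W\subset\Omega$ tame if it has at most $3N$ points and the eigenvalues of $G_W$ are at least $\exp(-C_0(3N)^{1/d})$. With high probability all subsets of $\{x_i\}_{i=1}^{3N}$ are tame. For tame $W$ and $g\in V(W)$, \eqref{eq:coefficients} shows that
\begin{equation}\label{eq:equivalence}
\max_{y\in W}|b_y|,\quad\max_W|\hat g|\quad\text{and}\quad\|g\|_{\calh_{a,p}}\quad\text{agree up to factors }e^{O(N^{1/d})}=e^{o(p)}.
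\end{equation}
We fix $\delta\in(0,1/2]$, and for $w\in\Omega$ we denote by $\mu_w$ the measure $\mu$ conditioned on $B(w,\delta)$. The terms $o(1)$ refer to $N\to\infty$ with $\delta$ and the balls fixed.

\begin{lemma}\label{lem:local}
There is $C_1$ such that the following holds with $\vartheta:=\exp(-C_1p\delta^2\log(1/\delta))$ and $N$ large. Let $w,w'\in\Omega$ with $\|w-w'\|\leq\delta$, let $W$ be tame, and let $g\in V(W)$ vanish on $W\setminus B(w,\delta)$. Then
\begin{equation*}
\mu_{w'}\Big\{z:|\hat g(z)|<2\vartheta\max_W|\hat g|\Big\}\leq C\delta^4.
\end{equation*}
\end{lemma}
\begin{proof}
We use Cartan's minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}: if $F$ is holomorphic for $|\zeta|\leq2er$, $F(0)=1$ and $0<\eta\leq3e/2$, then
\begin{equation*}
\log|F(\zeta)|\geq-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta'|\leq2er}|F(\zeta')|
\end{equation*}
for $|\zeta|\leq r$, outside discs whose radii sum to at most $4\eta r$.

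Assume $g\neq0$, and let $y\in W\cap B(w,\delta)$ be a point where $\max_W|\hat g|$ is attained. For a unit vector $\theta\in\R^d$ let
\begin{equation*}
F(\zeta):=\frac{g(y+\zeta\theta)}{g(y)}\exp\big(-p\zeta\langle\nabla\phi(y),\theta\rangle\big).
\end{equation*}
Taylor's formula for $\phi$ gives $\log|F(\zeta)|=\log|\hat g(y+\zeta\theta)/\hat g(y)|+O(p\delta^2)$ for complex $|\zeta|\leq6e\delta$. By \eqref{eq:pointwise} and \eqref{eq:equivalence} this is at most $Cp\delta^2$ for large $N$. Taking $r=3\delta$, $\eta=\delta^4$ and $C_1$ large, we get $|\hat g(y+t\theta)|\geq2\vartheta|\hat g(y)|$ for all $t\in[0,3\delta]$ outside a set of length $O(\delta^5)$. In polar coordinates, the exceptional subset of $B(y,3\delta)\supset B(w',\delta)$ has volume $O(\delta^{d+4})$.
\end{proof}

Let now $f:\Omega\to\R$ be bounded, measurable, and not zero almost everywhere. We write $E_X:=f-I_Xf$ and
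\begin{equation*}
q(w,\tau):=\Pr\big(|\hat E_X(y)|<\tau\big),\qquad\text{where $y$ has law $\mu_w$ and is independent of $X$.}
\end{equation*}
Lemma \ref{lem:local} does not apply to $E_X$, which need not be a polynomial. It does apply to the difference of the errors of two samples which agree outside a ball, and we use this twice.

\begin{lemma}\label{lem:start}
Let $w$ be a point of least norm in the essential support of $f$, and let $\tau_0:=\vartheta e^{-p\phi(w)-p\delta^2}$. Then $q(w,\tau_0)\leq C\delta^2+o(1)$.
\end{lemma}
\begin{proof}
Let $b$ be the coefficient vector of $I_Xf$ and let $\eta:=c_0\delta^2/16$. Almost surely $\max_X|\hat f|\leq e^{-p\phi(w)}\sup|f|$. Hence, with high probability, $|b_z|\leq e^{-p\phi(w)+o(p)}$ for all $z\in X$.

For some $\beta>0$ the points $y\in B(w,\delta/2)$ with $\phi(y)\leq\phi(w)+\eta$ and $|f(y)|\geq\beta$ form a set of positive measure. With high probability one of them is a node, and at this node
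\begin{equation*}
\Big|\sum_{z\in X}b_z\kappa(y,z)^p\Big|=|\hat f(y)|\geq\beta e^{-p\phi(w)-\eta p}.
\end{equation*}
By \eqref{eq:quadratic} the nodes outside $B(w,\delta)$ contribute at most $e^{-p\phi(w)-4\eta p+o(p)}$. So some node $z\in B(w,\delta)$ has $|b_z|\geq e^{-p\phi(w)-2\eta p}$.

Let $X'$ be obtained from $X$ by replacing its nodes in $B(w,\delta)$ with the first equally many of $x_{N+1},x_{N+2},\dots$ which lie in this ball. With high probability $W:=X\cup X'$ is contained in $\{x_i\}_{i=1}^{3N}$ and is tame. The function $g:=E_{X'}-E_X=I_Xf-I_{X'}f$ lies in $V(W)$, vanishes on $W\setminus B(w,\delta)$, and has the coefficient $b_z$ at $z$. Thus $\max_W|\hat g|\geq e^{-p\phi(w)-p\delta^2}$ by \eqref{eq:equivalence}. For an independent point $y$ of law $\mu_w$, Lemma \ref{lem:local} gives
\begin{equation*}
\Pr\big(|\hat E_X(y)|<\tau_0\text{ and }|\hat E_{X'}(y)|<\tau_0\big)\leq C\delta^4+o(1).
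\end{equation*}
Given $y$ and the nodes of $X$ outside the ball, the sets $X$ and $X'$ are independent and identically distributed. By Jensen's inequality the left hand side is at least $q(w,\tau_0)^2$.
\end{proof}

Taking a square root at each step would be too expensive. To move from one ball to the next we therefore compare many samples instead of two.

\begin{lemma}\label{lem:step}
If $w,w'\in\Omega$, $\|w-w'\|\leq\delta$ and $\tau=\tau(N)>0$, then $q(w',\vartheta\tau)\leq q(w,\tau)+C\delta^2+o(1)$.
\end{lemma}
\begin{proof}
Let $K:=\lceil\delta^{-2}\rceil$. Take independently a sample $Z$ of size $N-K$ from $\mu$, points $y_1,\dots,y_K,y'_1,\dots,y'_K$ from $\mu_w$, and a point $z$ from $\mu_{w'}$. Set
\begin{equation*}
X_i:=Z\cup\{y_1,\dots,y_i\}\cup\{y'_{i+1},\dots,y'_K\},\quad0\leq i<K,\qquad W:=Z\cup\{y_j,y_j'\}_{j=1}^K.
\end{equation*}
As an unordered set, $X_i$ has the density $\binom nK\binom NK^{-1}\mu(B(w,\delta))^{-K}$ with respect to the law of $X$, where $n$ is the number of its points in $B(w,\delta)$. This density tends to $1$ in probability, and so the two laws are at distance $o(1)$ in total variation. In the same way $W$ is close to a sample of size $N+K$, and hence it is tame with high probability.

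Let $\mathcal A_i$ be the event that $|\hat E_{X_i}(y_{i+1})|\geq\tau$ and $|\hat E_{X_i}(z)|<\vartheta\tau$. Since $y_{i+1}$ and $z$ are independent of $X_i$,
\begin{equation*}
\Pr(\mathcal A_i)\geq q(w',\vartheta\tau)-q(w,\tau)-o(1).
\end{equation*}
For $i<j$ the function $g:=E_{X_i}-E_{X_j}\in V(W)$ vanishes on $Z$, and $g(y_{i+1})=E_{X_i}(y_{i+1})$ because $y_{i+1}\in X_j$. On $\mathcal A_i\cap\mathcal A_j$ we thus have $|\hat g(z)|<2\vartheta\tau\leq2\vartheta\max_W|\hat g|$. Lemma \ref{lem:local} gives $\Pr(\mathcal A_i\cap\mathcal A_j)\leq C\delta^4+o(1)$, and Bonferroni's inequality yields $\sum_i\Pr(\mathcal A_i)\leq1+CK^2\delta^4+o(1)$. It remains to divide by $K$.
\end{proof}

\subsection{The exact rate}
We can now chain these estimates.

\begin{theorem}\label{thm:rate}
Let $d\geq1$, and let $N\to\infty$ with $p/N^{1/d}\to\infty$. Let $f:\Omega\to\R$ be bounded, measurable, and not zero almost everywhere, and let $r_f$ be the distance from the origin to its essential support. Then, for random nodes $X$ and a random test point $x$,
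\begin{equation*}
|f(x)-I_Xf(x)|^{1/p}\longrightarrow\left(\frac{a+\|x\|^2}{a+r_f^2}\right)^{1/2}\qquad\text{in probability.}
\end{equation*}
\end{theorem}
\begin{proof}
Let $w$ be as in Lemma \ref{lem:start}. We have to show that $p^{-1}\log|\hat E_X(x)|\to-\phi(w)$. If $X$ is tame, then \eqref{eq:pointwise} and \eqref{eq:equivalence} give, for all functions $g$ and all $y\in\Omega$,
\begin{equation}\label{eq:upper}
|I_Xg(y)|\leq e^{p\phi(y)+o(p)}\max_X|\hat g|.
\end{equation}
Since $|\hat f|\leq e^{-p\phi(w)}\sup|f|$ almost everywhere, the upper bound follows.

Any $w'\in\Omega$ is reached from $w$ by $m\leq C/\delta$ steps of length at most $\delta$ along a segment. Lemmas \ref{lem:start} and \ref{lem:step} give $q(w',\vartheta^m\tau_0)\leq C\delta+o(1)$. We cover $\Omega$ by $O(\delta^{-d})$ balls $B(w',\delta)$, each of measure $O(\delta^d)$, and obtain
\begin{equation*}
\Pr\Big(|\hat E_X(x)|<e^{-p\phi(w)-Cp\delta\log(1/\delta)}\Big)\leq C\delta+o(1).
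\end{equation*}
As $\delta$ is arbitrary, this proves the lower bound.
\end{proof}

The error thus tends to zero for $\|x\|<r_f$, where $f$ vanishes, and it grows exponentially for $\|x\|>r_f$. The smoothness of $f$ plays no role. Moreover, the loss of information seen in Proposition \ref{prop:roots} has a counterpart in this whole range of degrees.

\begin{corollary}\label{cor:forget}
Let $0\in\Omega$ and $p/N^{1/d}\to\infty$. The following limits hold in probability.
\begin{enumerate}[(i)]
\item The Lebesgue function $\lambda_X(x):=\sup\{|I_Xg(x)|:\max_X|g|\leq1\}$ satisfies $\lambda_X(x)^{1/p}\to(1+\|x\|^2/a)^{1/2}$.
\item If $f,g$ are bounded and measurable, $r_f=0$, and $f=g$ on $\Omega\cap B(0,r)$ for some $r>0$, then $I_Xg(x)/I_Xf(x)\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $r_f=0$, then $|I_Xf(x)|^{1/p}\to(1+\|x\|^2/a)^{1/2}$, because $f$ is bounded and $x\neq0$ almost surely. For (i) we combine the case $f=1$ with \eqref{eq:upper}. For (ii) we apply \eqref{eq:upper} to $f-g$, and see that $I_X(f-g)(x)$ is exponentially smaller than $I_Xf(x)$.
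\end{proof}

In particular, one may reverse all the labels of a classification problem outside a small ball around the origin, and with high probability the prediction $\sign I_Xf(x)$ does not change.

Finally, we show that the assumption on $p$ is necessary for \eqref{eq:rate}.

\begin{proposition}\label{prop:sharp}
Let $0\in\Omega$, $f=1$ and $L>0$. There is $\eta>0$ such that, if $N\leq\dim\pol_p^d$ is large and $p\leq LN^{1/d}$, then $|f(x)-I_Xf(x)|^{1/p}\leq e^{-\eta}(1+\|x\|^2/a)^{1/2}$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Let $P_i(y)$ be the distance in $\calh_{a,p}$ from $e^{-p\phi(y)}k_{a,p}(\cdot,y)$ to $V(\{x_1,\dots,x_i\})$. The power function bound reads $|\hat E_X(x)|\leq P_N(x)\|f\|_{\calh_{a,p}}=P_N(x)a^{-p/2}$.

The Chebyshev coefficients of $t^p$ are binomial probabilities, so truncation at degree $n$ gives a polynomial $h$ with $|t^p-h(t)|\leq2e^{-n^2/(2p)}$ on $[-1,1]$, see \cite{Newman}. The matrix $(h(\langle\tilde x_i,\tilde x_j\rangle))_{i,j}$ has rank at most $2\binom{n+d}d$, since this number bounds the dimension of the polynomials of degree $n$ on the unit sphere of $\R^{d+1}$. Choose $n\geq cN^{1/d}$ so that it is at most $N/4$.

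A principal submatrix of $G_X$ of order $s\geq N/2$ then has at least $s/2$ eigenvalues not exceeding $2Ne^{-n^2/(2p)}$, and none exceeding $N$. Its determinant is at most $\tau^s$, where $\tau:=2Ne^{-n^2/(4p)}$. By Gram--Schmidt, the determinant is also at least the product of $P_{i-1}(x_i)^2$ over the indices of the submatrix. So fewer than $N/2$ indices $i\leq N$ satisfy $P_{i-1}(x_i)^2>\tau$. The probability of this inequality is nonincreasing in $i$, whence $\Pr(P_N(x)^2>\tau)\leq1/2$. Since $cN^{1/d}\leq p\leq LN^{1/d}$, we have $\tau\leq e^{-2\eta p}$ for some $\eta>0$ and all large $N$.
\end{proof}

\section{The sign of the interpolant}\label{sec:sign}
By Theorem \ref{thm:paths}, for very large $p$ the sign of $I_Xf(x)$ depends on the parity of the number of nodes on the shortest path $\gamma$. We prove that this parity is asymptotically fair. To this end we construct small clusters of nodes in which the parity can be reversed without changing any cost seen from outside, and we show that $\gamma$ crosses one of them.

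In this section $d\geq2$, $0\in\Omega$, and $N$ is large. Until Theorem \ref{thm:coin} we fix $x\in\Omega\setminus\{0\}$ such that $\gamma$ is almost surely unique for samples of every size. By Lemma \ref{lem:gap} almost every $x$ has this property. We set
\begin{equation*}
R:=N^{-1/d}\log N,\qquad\eps:=N^{-1/(40d^2)},\qquad\text{so that }R\leq\eps^{10}.
\end{equation*}

Let $\mathcal G$ be the event that the first $\lfloor N/2\rfloor$ nodes have fill distance at most $h:=C(N^{-1}\log N)^{1/d}$ in $\Omega$. It holds with high probability if $C$ is large, and $h=o(R)$. On $\mathcal G$, two points $y,z\in\Omega$ with $\|y-z\|>R$ can be joined through nodes close to the segment $[y,z]$ at cost $O(h\|y-z\|)$, which is less than $D(y,z)$ by \eqref{eq:quadratic}. Hence on $\mathcal G$ we have $T\leq1$, and all steps of $\gamma$ have length at most $R$, wherever the other nodes are.

The extra cost of passing through $b$ is $\omega(z,b,y):=D(z,b)+D(b,y)-D(z,y)$. The mixed second derivative of $-D$ at $(u,u)$ is the inner product
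\begin{equation*}
\langle\xi,\xi'\rangle_u:=\frac{(a+\|u\|^2)\langle\xi,\xi'\rangle-\langle u,\xi\rangle\langle u,\xi'\rangle}{(a+\|u\|^2)^2},
\end{equation*}
whose norm $\|\cdot\|_u$ is equivalent to the Euclidean one, uniformly in $u\in\Omega$. Integrating the mixed derivative over $[b,z]\times[b,y]$ gives
\begin{equation}\label{eq:taylor}
\omega(z,b,y)=\langle z-b,y-b\rangle_u+O\big(R\,\|z-b\|\,\|y-b\|\big),\qquad z,b,y\in B(u,10R).
\end{equation}
In particular $D(b,y)=\frac12\omega(y,b,y)=\frac12\|y-b\|_u^2(1+O(R))$.

\subsection{Switches}
Let $u,u'\in\Omega$ with $0<\|u'-u\|\leq2\eps^3R$, and write $u'-u=\ell\theta$ with $\ell>0$ and $\|\theta\|_u=1$. Let $\theta_1$ be a unit vector orthogonal to $\theta$ for $\langle\cdot,\cdot\rangle_u$, chosen measurably, and let $\theta_2:=\theta$. For $i=1,2$ we define $S_i=S_i(u,u')$ as the set of pairs $(w,w')$ with
\begin{equation*}
w=u+\ell(s\theta-\eps^3\theta_i+\xi),\qquad w'=u+\ell(s\theta+\eps^3\theta_i+\xi'),\qquad\tfrac15\leq s\leq\tfrac25,\quad\|\xi\|,\|\xi'\|\leq\eps^7.
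\end{equation*}
The two points stand side by side in $S_1$, and one behind the other in $S_2$, so that these sets are disjoint. Let $t(w,w')$ be the least cost of a route from $u$ to $u'$ which may use $w$ and $w'$.

\begin{lemma}\label{lem:routes}
On $S_i$ a cheapest route uses exactly $i$ of the points $w,w'$. There is a function $\chi:S_1\cup S_2\to[0,1]$ such that $t$ maps the restrictions of $\chi\cdot(\mu\otimes\mu)$ to $S_1$ and to $S_2$ onto the same measure $\nu$. If $B(u,\eps R)\subset\Omega$, then $\nu$ has mass at least $c(\eps^7\ell)^{2d}$.
\end{lemma}
\begin{proof}
We use \eqref{eq:taylor}. In both cases $\omega(u,w,u')<0$, so the direct step is not optimal. On $S_1$ both $\omega(u,w,w')$ and $\omega(u,w',w)$ equal $\ell^2(2\eps^6+O(\eps^7))>0$, so a route through both points is improved by dropping the first. On $S_2$ we have
\begin{equation*}
\omega(u,w,w')=\ell^2(-2s\eps^3+O(\eps^6))<0,\qquad\omega(w,w',u')=\ell^2(-2(1-s)\eps^3+O(\eps^6))<0,
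\end{equation*}
so a route through one point is improved by adding the other.

Let $\nu_i$ be the image under $t$ of the restriction of $\mu\otimes\mu$ to $S_i$. We take $\nu:=\min(\nu_1,\nu_2)$ and $\chi:=(d\nu/d\nu_i)\circ t$ on $S_i$. If the derivatives are computed as upper limits over shrinking intervals, $\chi$ is measurable also in $(u,u')$.

For fixed $\xi,\xi'$ we have $t=\frac12\ell^2(s^2+(1-s)^2+O(\eps^3))$. As a function of $s$, it has Lipschitz constant $O(\ell^2)$ and its range contains $J:=[0.27\ell^2,0.33\ell^2]$. Therefore the preimage of a Borel set $A\subset J$ has length at least $c|A|/\ell^2$. If $B(u,\eps R)\subset\Omega$, then for each $s$ the number $\nu_i(A)$ is at least $c\ell^{2d}$ times the volume of $\{(\xi,\xi'):t\in A\}$. Averaging over $s$ gives $\nu_i(A)\geq c(\eps^7\ell)^{2d}|A|/\ell^2$ for $i=1,2$, and the last claim follows.
\end{proof}

We attach to the nodes independent marks $U_1,U_2,\dots$, uniform in $[0,1]$.

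\begin{definition}[Switch]\label{def:switch}
A quadruple $(u,w,w',u')$ of distinct nodes, with $w=x_i$, $w'=x_j$ and $N/2<i<j$, is a candidate if
\begin{enumerate}[(a)]
\item $\|u'-u\|\leq2\eps^3R$, $(w,w')\in S_1\cup S_2$, and $U_i\leq\chi(w,w')$.
\end{enumerate}
A candidate is a switch if in addition
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item each other point $z\in X\cup\{0,x\}$ in $B(u,2R)$ satisfies $|\langle z-u,\theta\rangle_u|\geq\eps^2R$;
\item no other candidate has its first node in $B(u,3R)$.
\end{enumerate}
The switch is crossed if $\gamma$ visits consecutively $u$, one or both of $w,w'$, and $u'$.
\end{definition}

Four nodes form a candidate in at most one order. Indeed, $\{u,u'\}$ is their farthest pair, $u$ is the end which is closer to the other two nodes, and these are ordered by their indices.

\begin{lemma}\label{lem:reduced}
Assume that $\mathcal G$ holds and that $(u,w,w',u')$ is a switch. Consider the reduced problem in which $w,w'$ are deleted and the step between $u$ and $u'$ costs $t(w,w')$. Then $\gamma$ is obtained from the shortest path of the reduced problem by replacing this step, if it is present, with a cheapest route.
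\end{lemma}
\begin{proof}
It suffices to show that $\gamma$ has no step between $y\in\{w,w'\}$ and a point $z$ outside the quadruple. Such a point lies in $B(u,2R)$, and by \eqref{eq:taylor}
\begin{equation*}
\omega(z,u,y)=\ell\big(s\langle z-u,\theta\rangle_u+O(\eps^3R)\big),\qquad\omega(z,u',y)=\ell\big(-(1-s)\langle z-u,\theta\rangle_u+O(\eps^3R)\big).
\end{equation*}
By (b) one of these numbers is negative, and so the step can be improved.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $\mathcal F$ be the event that $\mathcal G$ holds and some switch is crossed. Then $\E[\mathbf 1_{\mathcal F}\,s_p(\gamma)f(\gamma_1)]=0$ for every $p$ and every bounded measurable $f$.
\end{lemma}
\begin{proof}
We split $\mathcal F$ according to the indices of the first switch $(u,w,w',u')$ crossed by $\gamma$. Let $\mathcal F'$ be one of the resulting events, and condition on everything except $w$, $w'$ and the mark $U$ of $w$. This determines whether $\mathcal G$, (b) and the bound on $\|u'-u\|$ hold, and we may assume that they do.

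Let $(w,w',U)$ vary subject to (a). By (b) the other nodes are at distance at least $c\eps^2R$ from $u$, while a candidate has diameter $O(\eps^3R)$. So no other candidate contains a node of our quadruple, and neither the list of candidates nor the validity of (c) for any of them changes. If (c) holds for our quadruple, then $w$ and $w'$ play no role in condition (b) for the other candidates, and so the list of switches does not change either.

By Lemma \ref{lem:reduced}, the event $\mathcal F'$ and the part of $\gamma$ outside $\{w,w'\}$ then depend only on $t(w,w')$. This part contains $\gamma_1$, and $\kappa$ is positive on the steps inside the quadruple. By Lemma \ref{lem:routes} there is thus a bounded function $\Psi$ such that $\mathbf 1_{\mathcal F'}s_p(\gamma)f(\gamma_1)=(-1)^i\Psi(t(w,w'))$ almost surely when (a) holds with $(w,w')\in S_i$. The conditional expectation is $-\int\Psi\,d\nu+\int\Psi\,d\nu=0$.
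\end{proof}

\subsection{Existence of a crossed switch}
To show that $\mathcal F$ is likely we follow the idea behind the pattern and modification arguments of \cite{Kesten,BergKesten}. A path without switches can be given one in many places, while a path with a single switch can lose it in only one.

We call a triple $(z,b,y)$ of distinct nodes with mutual distances at most $10R$ bad if $|\omega(z,b,y)|\leq\eps R^2$ or $\dist(b,\partial\Omega)\leq\eps R$. A node $v$ of $\gamma$ is clean if $B(v,5R)$ contains neither $0$, nor $x$, nor a bad triple.

\begin{lemma}\label{lem:clean}
With high probability $\gamma$ has at least $c\|x\|/R$ clean nodes.
\end{lemma}
\begin{proof}
Let $k:=200d^2$ and $K:=20(k+1)$. By \eqref{eq:taylor}, the inequality $|\omega(z,b,y)|\leq\eps R^2$ forces either $\|y-b\|\leq\eps^{1/2}R$, or $z$ to lie in a slab of width $O(\eps^{1/2}R)$ determined by $b$ and $y$. By convexity, the points of $\Omega$ within $\eps R$ of $\partial\Omega$ fill a volume $O(\eps R^d)$ of any ball of radius $2KR$. So a given triple is bad and lies in a given ball of this radius with probability $O(\eps^{1/2}R^{3d})$. The ball contains $k$ disjoint bad triples with probability at most $(C\eps^{1/2}N^3R^{3d})^k\leq N^{-2}$. A union bound over a net of $O(R^{-d})$ centers shows that, with high probability, no ball $B(b,KR)$ with $b\in\Omega$ contains $k$ disjoint bad triples.

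Assume this and $\mathcal G$. Since the steps of $\gamma$ have length at most $R$, it has at least $c\|x\|/R$ nodes $b$ whose balls $B(b,KR)$ are disjoint and avoid $0$ and $x$. For each such $b$ and each $1\leq i\leq k$, some node of $\gamma$ has distance between $20iR$ and $(20i+1)R$ from $b$. The balls of radius $5R$ around these $k$ nodes are disjoint and lie in $B(b,KR)$. Hence one of the nodes is clean.
\end{proof}

\begin{lemma}\label{lem:insert}
Assume that $\mathcal G$ holds and that no switch is crossed. Let $v$ be a clean node and $v'$ its successor on $\gamma$. Add three marked nodes $w,w',u'$ such that
\begin{equation}\label{eq:position}
\|u'-v-\eps^3(v'-v)\|\leq\eps^6R
\end{equation}
and $(v,w,w',u')$ is a candidate. Then this quadruple is the only crossed switch of the enlarged set. Moreover $B(v,\eps R)\subset\Omega$, and \eqref{eq:position} implies $c\eps^4R\leq\|u'-v\|\leq2\eps^3R$.
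\end{lemma}
\begin{proof}
The ball $B(v,5R)$ contains at least three old nodes, namely $v$ and its neighbors on $\gamma$, and it contains no bad triple. Hence $B(v,\eps R)\subset\Omega$, and by \eqref{eq:taylor} the old nodes in $B(v,5R)$ are $c\eps R$-separated. This gives the bounds on $\|u'-v\|$. It also gives (c), since a candidate with first node in $B(v,3R)$ contains at most one old node, and so it consists of $v,w,w',u'$.

For an old node $z\in B(v,2R)$, \eqref{eq:taylor} and \eqref{eq:position} give
\begin{equation}\label{eq:perturbation}
\langle z-v,u'-v\rangle_v=\eps^3\omega(z,v,v')+O(\eps^6R^2),\qquad D(z,u')=D(z,v)-\eps^3\omega(z,v,v')+O(\eps^6R^2).
\end{equation}
The first formula shows that $|\langle z-v,\theta\rangle_v|\geq c\eps R$ for $z\neq v,v'$. The same holds for $z=v'$, because the angle between $\theta$ and $v'-v$ is $O(\eps^2)$. So (b) holds and the quadruple is a switch.

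We pass to the reduced problem of Lemma \ref{lem:reduced}. The second formula in \eqref{eq:perturbation} remains valid there for $z=v$, since $t(w,w')=O(\eps^6R^2)$. Let $A(z)$ and $A^*(z)$ be the least costs of going through the old nodes from $0$ to $z$ and from $z$ to $x$. For an old node $z\in B(v,2R)$ the numbers
\begin{align*}
\alpha&:=A(z)+D(z,v)-A(v),&\alpha'&:=A(z)+D(z,v')-A(v'),\\
\beta&:=A^*(z)+D(z,v)-A^*(v),&\beta'&:=A^*(z)+D(z,v')-A^*(v')
\end{align*}
are nonnegative. Since $(v,v')$ is a step of $\gamma$, we have $\alpha-\alpha'=\omega(z,v,v')$ and $\beta'-\beta=\omega(z,v',v)=2D(v,v')-\omega(z,v,v')$. Thus \eqref{eq:perturbation} becomes
\begin{align*}
A(z)+D(z,u')&=A(v)+(1-\eps^3)\alpha+\eps^3\alpha'+O(\eps^6R^2),\\
A^*(z)+D(z,u')&=A^*(v)-2\eps^3D(v,v')+(1-\eps^3)\beta+\eps^3\beta'+O(\eps^6R^2).
\end{align*}
For $z=v$ we have $\alpha=\alpha'=0$. For any other $z$ we have $|\alpha-\alpha'|\geq c\eps^2R^2$, by cleanness if $z\neq v'$ and by separation if $z=v'$, and so $(1-\eps^3)\alpha+\eps^3\alpha'\geq c\eps^5R^2$. Therefore the first line is minimal only for $z=v$. In the same way the second line is minimal only for $z=v'$. The sum of the two minima is $T-2\eps^3D(v,v')+O(\eps^6R^2)<T$.

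It follows that the shortest reduced path visits $u'$. The neighbors of $u'$ on it lie in $B(v,2R)$, so it is the old path with $u'$ inserted between $v$ and $v'$, and the new switch is crossed. Any other crossed switch would have its first node outside $B(v,3R)$, and it would thus consist of old nodes. As (a), (b) and (c) survive the deletion of other nodes, it would be a crossed switch of the old set, which is excluded.
\end{proof}

\begin{proposition}\label{prop:crossed}
The event $\mathcal F$ holds with high probability.
\end{proposition}
\begin{proof}
Let $\mathcal N$ be the event that $\mathcal G$ and the conclusion of Lemma \ref{lem:clean} hold, but no switch is crossed. Take a marked sample of $N+3$ nodes, and keep in all definitions the values of $R$, $\eps$ and $N/2$. For distinct indices $i,j,l>N/2$ with $i<j$, let $\mathcal A_{ijl}$ be the event that this sample has exactly one crossed switch, and that its last three entries are $x_i,x_j,x_l$. These events are disjoint, and there are at least $cN^3$ of them.

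Deleting $x_i,x_j,x_l$ and keeping the order of the other nodes leaves a copy of the original marked sample. Suppose that this copy lies in $\mathcal N$. For each clean node $v$, the point $u'=x_l$ satisfies \eqref{eq:position} with probability at least $c(\eps^6R)^d$, and these events are disjoint for different $v$. Given such a $u'$, Lemma \ref{lem:routes} shows that $(v,x_i,x_j,u')$ is a candidate with probability at least $c(\eps^{11}R)^{2d}$. In this case $\mathcal A_{ijl}$ occurs by Lemma \ref{lem:insert}. Hence
\begin{equation*}
1\geq\sum_{i,j,l}\Pr(\mathcal A_{ijl})\geq cN^3\,\Pr(\mathcal N)\,\frac{\|x\|}{R}\,\eps^{28d}R^{3d}.
\end{equation*}
Since $NR^d\geq1$, we get $\Pr(\mathcal N)\leq C\|x\|^{-1}N^{-3/(10d)}\log N\to0$.
\end{proof}

\begin{theorem}\label{thm:coin}
Let $d\geq2$, $0\in\Omega$ and $p=p(N)\geq N^6$. Then for every measurable $f:\Omega\to\{-1,1\}$, random nodes $X$ and a random test point $x$,
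\begin{equation*}
\lim_{N\to\infty}\Pr\big(\sign I_Xf(x)=f(x)\big)=\frac12.
\end{equation*}
\end{theorem}
\begin{proof}
Since $d\geq2$, the nodes are $N^{-11/10}$-separated with high probability, and then $\sigma\geq N^{-9/4}$ by \eqref{eq:quadratic}. By Lemma \ref{lem:gap} the shortest path is unique and, with high probability, $\Delta\geq N^{-7/2}$. Moreover $T\leq1$ on $\mathcal G$. In Theorem \ref{thm:paths} we thus have $p_0T\leq N^{9/4}\log(2N)$ and $(p-p_0)\Delta\geq N^{5/2}/2$, so that $|\rho|<1$. Therefore $\sign I_Xf(x)=s_p(\gamma)f(\gamma_1)$ with high probability.

By Lemma \ref{lem:cancel} and Proposition \ref{prop:crossed}, the conditional expectation of $s_p(\gamma)f(\gamma_1)$ given $x$ tends to zero for almost every $x$. We multiply by $f(x)$ and conclude by dominated convergence.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusions}
We described polynomial kernel interpolation for degrees which are large compared with the least admissible one. For fixed nodes the interpolant is governed by shortest paths from the origin. For random nodes it diverges at the explicit rate \eqref{eq:rate} as soon as $p/N^{1/d}\to\infty$, and for $d\geq2$ and $p\geq N^6$ its sign is a fair coin. Thus, on random nodes, any rule for choosing the degree which recovers even one nonzero function has to keep $p=O(N^{1/d})$ when $a$ is fixed.

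The special role of the origin comes from the diagonal $k_{a,p}(x,x)=e^{2p\phi(x)}$. If one interpolates with the normalized kernel $\kappa^p$ instead, the initial step disappears from the paths in \eqref{eq:series}, a single step becomes optimal, and the limit $p\to\infty$ gives the nearest neighbor rule for the cost $D$.

Some questions remain open. The exponent $6$ in Theorem \ref{thm:coin} is not optimized, and we do not know if the conclusion holds whenever $p/N^{1/d}\to\infty$; in that range we only proved Corollary \ref{cor:forget}. Proposition \ref{prop:sharp} shows that the rate changes for $p=O(N^{1/d})$, but it does not decide when the interpolants converge. Finally, Theorem \ref{thm:rate} does not hold for all deterministic nodes, since constants are reproduced whenever $0\in X$, and it would be interesting to describe the exceptional sets.

\end{document}
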